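# Universality classes of non-Hermitian random matrices on the symmetric line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threefold universality of non-Hermitian level spacings proposed by Hamazaki, Kawabata, Kura and Ueda excludes eigenvalues near a line of reflection symmetry of the spectrum. We prove universality on such a line. We treat the ten classes whose symmetries all fix the real axis, including the five pseudo-Hermitian classes with a traceless metric. The blocks of the matrix are centered, independent and identically distributed up to symmetry, and have all moments finite. Their covariance agrees with the Gaussian ensemble off the diagonal and is nondegenerate on it. At every real point inside the spectrum, the rescaled eigenvalues converge in distribution to the zeros of an explicit random entire function, whose law depends only on the class. The point processes of nearest-neighbor spacings and of real eigenvalues converge as well.

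## I. Introduction

For Hermitian random matrices, symmetry determines the local statistics of eigenvalues [1]. The non-Hermitian theory, begun by Ginibre [2], has 38 symmetry classes [3]. Hamazaki, Kawabata, Kura and Ueda [4] conjectured that these produce only three level-spacing distributions, selected by transposition symmetry. Their evidence was an exact computation for the smallest matrices and a numerical comparison of large Gaussian and Bernoulli matrices. Whenever the spectrum has a line of reflection symmetry, they discarded the eigenvalues near it.

On that line, complex conjugation and pseudo-Hermiticity also affect neighboring eigenvalues. Xiao, Kawabata, Luo, Ohtsuki and Shindou [5] identified seven classes in which this happens and found numerically that their statistics are universal. Together with the classes A, AI† and AII†, these are the ten classes of Table I.

**Table I.** The ten classes. The last five also satisfy $H=\Sigma H^\dagger\Sigma$, and their conventional names refer to $iH$. The last column is the generic multiplicity of an eigenvalue.

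| Class | Constraint | Metric $\Sigma$ | Multiplicity |
|---|---|---|---|
| A | none | – | 1 |
| AI† | $H=H^T$ | – | 1 |
| AII† | $H=\sigma^yH^T\sigma^y$ | – | 2 |
| AI | $H=H^*$ | – | 1 |
| AII | $H=\sigma^yH^*\sigma^y$ | – | 1 |
| AIII | none | $\sigma^z$ | 1 |
| BDI† | $H=H^*$ | $\sigma^z$ | 1 |
| CII† | $H=(\sigma^y\otimes1)H^*(\sigma^y\otimes1)$ | $1\otimes\sigma^z$ | 2 |
| DIII† | $H=H^*$ | $\sigma^y$ | 2 |
| CI† | $H=\sigma^yH^*\sigma^y$ | $\sigma^z$ | 1 |

The closest rigorous results concern classes A and AI. The Gaussian limit on the real axis in class AI was computed in [6]. Universality was proved under four matching moments by Tao and Vu [7], and without that condition by Maltsev and Osman [8], Osman [9], and Dubova and Yang [10]. For AI† and AII†, Xiao, Chen and Ryu [11] obtained the Gaussian joint densities at finite size. For the five pseudo-Hermitian classes, we know of no published proof that the statistics on the line have a limit, even for Gaussian entries.

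We prove that, for the independent-block ensembles of Sec. II, this limit exists and depends neither on the entry distribution nor on the position along the line inside the spectrum. Our main concern is the five pseudo-Hermitian classes. The other five are included because the proof is the same.

The proof rests on two identities. The first shows that a finite-rank perturbation changes the local statistics at most as a microscopic shift along the metric would. The second expresses the derivative with respect to the position through finite-rank perturbations.

Several ideas come from earlier work. Bourgade and Huang [12] derive Hermitian universality from loop equations by a uniqueness theorem; our identities are also loop equations, but we use them in a comparison argument. Vianna [13] found a limiting determinant of our form for ratios of complex matrices. We also use random characteristics [14], self-consistent comparison [15], and a Fourier argument modeled on [16].

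Section II defines the ensembles and Sec. III states the results. Section IV treats Gaussian matrices at the center of the spectrum, Sec. V proves universality, and Sec. VI concludes. The appendices contain the algebraic facts, the resolvent estimates, and the proof for real eigenvalues.

## II. Symmetry classes that fix the real axis

### A. Gaussian and Wigner ensembles

We regard $H$ as an $N\times N$ array of $d\times d$ blocks $H_{ab}$, with $d=4$ in class CII† and $d=2$ otherwise. A matrix of the size of one block acts block-diagonally. Let $\mathcal V_N$ be the real vector space defined by one row of Table I.

The *Gaussian ensemble* has density proportional to $e^{-cN\operatorname{Tr}H^\dagger H}$ on $\mathcal V_N$, with $c$ fixed by $\mathbb EH_{12}H_{12}^\dagger=1/N$.

A random $H\in\mathcal V_N$ is a *Wigner ensemble* if:

1. The pairs $\sqrt N(H_{ab},H_{ba})$, $a<b$, and the blocks $\sqrt NH_{aa}$ are independent and centered, with all moments finite.
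2. The pairs have a common law, independent of $N$, with the same covariance as in the Gaussian ensemble.
3. The diagonal blocks have a common law, independent of $N$, with nondegenerate covariance on $\mathcal V_1$.

Bernoulli ensembles such as those of [4] are examples.

### B. Hermitization

Write $\hat X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix}$, viewed as an array of $2d\times2d$ blocks. Let $\mathfrak p_N=\{\hat X:X\in\mathcal V_N\}$, with the trace inner product, and let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Put $W=\hat H$ and $J=\hat1$.

In classes AIII, BDI† and CII†, the metric lies in $\mathcal V_1$, and we put $R=\hat\Sigma$. In the other classes we put $R=0$. Finally, let $\mathcal S[A]=N\,\mathbb EW_{12}AW_{21}$. Appendix A verifies the following properties.

**(P1)** There is a real algebra $\mathfrak a_N$ of matrices $\operatorname{diag}(a_1,a_2)$, closed under $\dagger$, that contains the block projections, the block permutations, and all products of two elements of $\mathfrak p_N$. For $a\in\mathfrak a_N$ and $A\in\mathfrak p_N$, both $aA+Aa^\dagger$ and $aAa^\dagger$ lie in $\mathfrak p_N$. The matrix $R$ commutes with $\mathfrak a_N$ and $\mathfrak p_N$.

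**(P2)** We have $\mathcal S[1]=1$ and $\mathcal S[\hat z]=0$ for $z\in\mathbb C$. For $X\in\mathcal V_1$, the scalar matrix $(\operatorname{Tr}X)1$ lies in $\mathcal V_1$, and
$$\mathcal S[\hat X]=\frac{\operatorname{Tr}\hat XR}{2d}R,\qquad \|\mathcal S[J\hat X]\|=\frac{|\operatorname{Tr}X|}{d}.$$

**(P3)** The group $\mathcal U_N$ of unitary elements of $\mathfrak a_N$ conjugates each element of $\mathfrak p_N$ to a block-diagonal normal form. This form is linear in the singular values, which are signed when $R\ne0$. Some $U\in\mathcal U_1$ satisfies $U^\dagger JU=-J$.

**(P4)** Let $\xi$ consist of $n$ block columns of an isotropic Gaussian element of $\mathfrak a_N$, normalized by $\mathbb E\xi^\dagger\xi=1$. Then $\xi(\xi^\dagger\xi)^{-1/2}$ has the law of $n$ block columns of a Haar element of $\mathcal U_N$. For $A\in\mathfrak p_N$, we have $\mathbb E\xi^\dagger A\xi=(2dN)^{-1}(\operatorname{Tr}AR)R$.

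## III. Level statistics on the symmetric line

Let $\Delta$ be the normal form of a Gaussian matrix $H$. Let $\sigma_j$ be $N$ times its singular values, ordered by modulus. When $R\neq0$, these are the signed eigenvalues of $N\Sigma H$. They converge to a classical sine or hard-edge process, as recalled in Sec. IV A.

Let $D$ be the corresponding limit of $(N\Delta)^{-1}$, and let $D_t$ be its finite-rank part with $|\sigma_j|\le t$. Let $\Gamma$ be an independent infinite Gaussian array, whose corner of $L$ blocks is $\sqrt L$ times the Gaussian ensemble on $\mathcal V_L$.

**Theorem 1.** *Fix a class in Table I.*

*(i) The limit*
$$P(w)=\lim_{t\to\infty}\det(1-wD_t\Gamma)\tag{1}$$
*exists in probability, locally uniformly on $\mathbb C$.*

*(ii) Let $H$ be a Wigner ensemble in this class, with eigenvalues $E_\alpha$. Fix $z_0\in(-1,1)$; in classes A, AI† and AII†, any complex $z_0$ with $|z_0|<1$ is allowed. Put $w_\alpha=\sqrt N(E_\alpha-z_0)$. Then, counting multiplicities,*
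$$\sum_\alpha\delta_{w_\alpha}\ \Longrightarrow\ \sum_{P(w)=0}\delta_w\tag{2}$$
*in distribution for the vague topology.*

For example, in class AIII the function $P$ is the limit of $\det(\delta_{ij}-wg_{ij}/\sigma_i)$, where $(\sigma_i)$ is a sine process and $(g_{ij})$ is an independent infinite GUE array.

**Corollary 2.** *Under the assumptions of Theorem 1(ii), count each Kramers pair once.*

*(i) Mark each $w_\alpha$ with the distance $s_\alpha$ to its nearest neighbor. The marked process on $\mathbb C\times[0,\infty]$ converges in distribution to that of the zeros of $P$.*

*(ii) In the last seven classes of Table I, the real $w_\alpha$ converge in distribution to the real zeros of $P$. This remains true when each is marked with the distance to the next real one.*

## IV. Reduction to small matrices

**Proposition 3.** *Let $H$ be Gaussian and fix $\theta\in\mathbb R$. Put $\hat Y=W+\theta R/N$ and $X=Y^{-1}$. Then the limit (1) exists, and $p_N(w)=\det(1-wN^{-1/2}X)$ converges to $P$ in distribution, locally uniformly.*

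In this section, $\sigma_j$ and $\Delta$ refer to $Y$. Let $X_t$ be the part of $X$ with $|\sigma_j|\le t$, and put
$$\nu(A)=N^{-1}\big(\|A\|_2+|\operatorname{Tr}\hat AR|\big).$$

### A. Small singular values

We use two groups of known results.

- If $R\neq0$, then $\Sigma H$ is a GUE, GOE or GSE matrix. The eigenvalues of $N\Sigma H$ converge to a translation-invariant sine process [17]. Uniformly in $N$, their number in an interval of length $u$ has mean square deviation at most $C\log(2+u)$ from its semicircle value [18].
- If $R=0$, the distinct singular values of $H$ have density proportional to $\prod_j\lambda_j^\alpha e^{-cN\lambda_j^2}\prod_{i<j}|\lambda_i^2-\lambda_j^2|^\beta$, with fixed $\alpha\ge0$ and $\beta\in\{1,2,4\}$ [19]. Finitely many of the smallest $\sigma_j$ converge jointly to the points of a hard-edge process [20].

The limits have no fixed atoms, and by translation invariance they do not depend on $\theta$. We claim that
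$$\nu(X-X_t)\to0\quad\text{in probability, as }N\to\infty\text{ and then }t\to\infty.\tag{3}$$

Suppose first that $R\neq0$. The counting estimate gives $\mathbb E\#\{|\sigma_j|\le u\}\le Cu$ for $u\ge1$, and hence $\mathbb E\sum_{|\sigma_j|>t}\sigma_j^{-2}\le C/t$. Let $n_\pm(u)=\#\{t<\pm\sigma_j\le u\}$. Then
$$\sum_{|\sigma_j|>t}\sigma_j^{-1}=\int_t^\infty\frac{n_+(u)-n_-(u)}{u^2}\,du,\qquad \mathbb E|n_+(u)-n_-(u)|\le C_\theta\sqrt{\log(2+u)}.$$
This proves (3) in that case.

For $R=0$, only the bound on the mean count is needed. Let $V=(2dN)^{-1}\operatorname{Im}\operatorname{Tr}(W-iu/N)^{-1}$. Gaussian integration by parts, using (B2) below and (P2), gives
$$1-\frac uN\,\mathbb EV=\mathbb EV^2+O(\mathbb EV/u).$$
Thus $\mathbb EV\le C$ for $u\ge1$, which bounds the mean count by $Cu$.

### B. Effective small matrices

By invariance, $\hat Y=U\hat\Delta U^\dagger$, where $U=\operatorname{diag}(U_1,U_2)$ is Haar distributed and independent of $\Delta$. Therefore
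$$p_{N,t}(w):=\det(1-wN^{-1/2}X_t)=\det\big(1-w[(N\Delta)^{-1}]_t\,\sqrt N\,U_1^\dagger U_2\big).$$
The Hermitization of $U_1^\dagger U_2$ is $U^\dagger JU$. By (P4), a fixed corner of $\sqrt N\,U^\dagger JU$ has the same limit as $\sqrt N\,\xi^\dagger J\xi$, which is a normalized sum of centered i.i.d. matrices.

The variance of $\operatorname{Tr}A\xi^\dagger J\xi$ is proportional to $\mathbb E\|J\xi A\|_2^2=\operatorname{Tr}A^2$, so the limit is an isotropic Gaussian. For two block columns of $\xi$, we have $N\,\mathbb E\xi_1^\dagger J\xi_2\xi_2^\dagger J\xi_1=1$, which is the normalization of $\hat\Gamma$. Hence $p_{N,t}\Rightarrow\det(1-wD_t\Gamma)$, jointly for finitely many $t$.

### C. Discarding the large singular values

Condition on $\Delta$. Let $A$ be $X$, one of the $X_t$, or a difference of two of these. For a set $I$ of $n$ indices,
$$\big(\mathbb E\|A_{II}\|_2^{2n}\big)^{1/2n}\le Cn\,\nu(A).\tag{4}$$

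This is trivial for $n\ge cN$. For $n<cN$, use (P4). If $c$ is small, the standard lower-tail bound for the least singular value of a tall Gaussian matrix bounds $\|(\xi^\dagger\xi)^{-1}\|$ by a constant in $L^{4n}$. The mean of $\xi^\dagger\hat A\xi$ has Hilbert–Schmidt norm at most $C\sqrt n\,\nu(A)$. Decoupling replaces its centered part by $\xi^\dagger\hat A\xi'$, with $\xi'$ an independent copy. Gaussian concentration, applied to $\xi$ and then to $\xi'$, bounds the $L^{4n}$ norm of the latter by $C(n/N)\|A\|_2$. This proves (4).

Let $c_n(X)$ be the coefficient of $w^n$ in $p_N$. By the last statement of (P3), we may multiply the block columns of $X$ by independent signs $\epsilon_a$ without changing the law of $p_N$. This gives
$$c_n(X)=(-1)^nN^{-n/2}\sum_{|I|=n}\epsilon_I\det X_{II},$$
where $\epsilon_I$ is the product of the signs attached to the indices in $I$. By Parseval's identity, the number of pairs with $\epsilon_I\equiv\epsilon_{I'}$ is at most
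$$r^{-2n}\sup_{|u|=r}\mathbb E\prod_a|1+u\epsilon_a|^{2d}\le r^{-2n}e^{CNr^2}.$$
Taking $r^2=n/N$, we get
$$\mathbb E|c_n(X)|^2\le(C/n)^n\max_{|I|=n}\mathbb E|\det X_{II}|^2.\tag{5}$$

Suppose that $X=X'+X''$ with $\operatorname{rank}X'\le L\le n/2$. Interlacing of singular values and the arithmetic–geometric mean inequality give
$$|\det X_{II}|\le\|X_{II}\|_2^L\left(\frac{\|X''_{II}\|_2^2}{n-L}\right)^{(n-L)/2}.$$
For $X'=X_{t_0}$, (4), (5) and Hölder's inequality now yield
$$\big(\mathbb E|c_n(X)|^2\big)^{1/2}\le C^n\,(n\nu(X))^L\,\nu(X-X_{t_0})^{n-L}.\tag{6}$$
The same holds with $X_t$, $t\ge t_0$, in place of $X$.

Both $\nu(X)$ and the rank of $X_{t_0}$ are tight. Given a disc, (3) lets us choose $t_0$ so that, with probability close to one, (6) is a geometric bound on that disc for the Taylor tails of $p_N$ and $p_{N,t}$. For fixed $n$, the proof of (5), applied to differences of minors, gives
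$$\big(\mathbb E|c_n(X)-c_n(X_t)|^2\big)^{1/2}\le C_n\,\nu(X-X_t)\,(\nu(X)+\nu(X_t))^{n-1}.$$

Thus $p_N-p_{N,t}\to0$ locally uniformly in probability, as $N\to\infty$ and then $t\to\infty$. By Sec. IV B, the determinants in (1) are Cauchy in probability, and $p_N\Rightarrow P$. This proves Proposition 3 and Theorem 1(i). ∎

## V. Universality along the symmetric line

### A. Regularized statistics

In classes A, AI† and AII†, multiplication by a phase preserves the Wigner conditions and the law of $\Gamma$. We may therefore assume that $z_0=x$ is real.

Fix a small $\delta>0$, and put $\varepsilon=\delta^2$ and $\eta=N^{-1-\delta}$. Let $h\in\mathfrak p_m$ be a bounded perturbation of the first $m$ blocks, with $m$ fixed. For $|\theta|\le N^\varepsilon$ and $z=x+w/\sqrt N$, define
$$Y_w=W+h+\frac\theta NR-\hat z,\qquad G=(Y_w-i\eta)^{-1}.$$
For real $\varphi\in C_c^\infty(\mathbb C)$, put
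$$L_\varphi=\frac1{4\pi}\int\nabla^2\varphi(w)\,\log|\det(Y_w-i\eta)|\,d^2w.$$
At $\eta=0$, this is Girko's formula for the linear statistic $\sum_\alpha\varphi(w_\alpha)$ of the perturbed matrix.

Fix a function $f$ that is bounded together with each of its derivatives, and write
$$F=f(L_\varphi),\qquad\Phi(h,\theta)=\mathbb EF,\qquad\ell=\mathbb Ef\Big(\sum_{P(w)=0}\varphi(w)\Big).$$

An event holds *with overwhelming probability* if it fails with probability $O(N^{-K})$ for every $K$. The symbol $O_*(a)$ denotes a quantity of size $O(N^{C\delta}a)$ in every $L^p$, with $C$ independent of $\delta$. All estimates are uniform for bounded $w$ and for $x$ in compact subsets of $(-1,1)$. The next two lemmas are proved in Appendix B.

**Lemma 4.** *For small $\delta$, every Wigner ensemble satisfies the following.*

*(a) For a set $I$ of boundedly many blocks, $\|G_{II}\|\le CN^{\delta+2\varepsilon}$ with overwhelming probability, simultaneously for all Hermitian replacements of the corner $(Y_w)_{II}$. This persists if the laws of the pairs in boundedly many rows are changed, keeping their means, covariances and moment bounds.*

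*(b) $|L_\varphi|\le N^{3\varepsilon}$ with overwhelming probability.*

*(c) $N\eta\,\mathbb E\operatorname{Im}\operatorname{Tr}G_{aa}=O(N^{-c\delta})$ for every block $a$, with $c>0$ independent of $\delta$.*

*(d) $L_\varphi-\sum_\alpha\varphi(w_\alpha)\to0$ in probability.*

By (d), it suffices to prove $\Phi(0,0)\to\ell$. By (a), each derivative of $F$ of fixed order in the matrix entries is $O_*(1)$. The same holds for derivatives in $\theta$, since $\partial_\theta$ is an average of derivatives in diagonal blocks.

**Lemma 5.** *Interpolate between two Wigner ensembles by taking each pair and each diagonal block from the second with probability $t$, independently. For $h=0$,*
$$\partial_t\Phi=\mathcal L\Phi+O_*(N^{-1/2}).$$
*Here $\mathcal L$ is a differential operator in $h\in\mathfrak p_2$ of order at most four, with constant coefficients independent of $N$ and no constant term. It vanishes if the ensembles share their off-diagonal law and their diagonal covariance.*

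### B. Response to finite-rank perturbations

Write $A\approx B$ if $A-B=O(N^{-c})$ for some $c>0$ that is independent of $\delta$, once $\delta$ is small. Such relations may be differentiated a bounded number of times in $(h,\theta)$. Indeed, a function of size $N^{-c}$ with second derivatives $O_*(1)$ has first derivatives $O_*(N^{-c/2})$.

**Lemma 6.** *Put $y=h-xJ\in\mathfrak p_m$. Then*
$$\nabla_h\Phi\approx\frac{\partial_\theta\Phi}{2d}\,R\,(y^2+1-x^2)^{-1}.\tag{7}$$

*Proof.* Let $a\in\mathfrak a_m$ be bounded, and consider the direction $V=aY_0+Y_0a^\dagger$. Since $Y_0=G^{-1}+\hat w/\sqrt N+i\eta$,
$$\partial_V\log|\det(Y_w-i\eta)|=\operatorname{Re}\operatorname{Tr}GV=2\operatorname{Re}\operatorname{Tr}a+O_*(N^{-1/2}).$$
The constant integrates to zero against $\nabla^2\varphi$, so $\mathbb E\partial_VF\approx0$.

The corner of $V$ is $ay+ya^\dagger+O_*(N^{-1/2})$. The rest of $V$ is $\sum_{b>m}(aK_b+K_ba^\dagger)$, where $K_b$ is the part of $W$ joining block $b$ to the corner. Taylor expansion in each $K_b$ leaves a remainder $O_*(N^{-3/2})$. Summing over the exchangeable indices $b$ gives
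$$\partial_{ay+ya^\dagger}\Phi+\mathbb E_k\,\partial_k\partial_{ak+ka^\dagger}\Phi\approx0.\tag{8}$$
Here $k$ is Gaussian with the covariance of $\sqrt NK_{m+1}$, and $\Phi$ is viewed as a function on $\mathfrak p_{m+1}$.

If $a^\dagger=-a$, the map $k\mapsto[a,k]$ is skew. Since $k$ is isotropic and the Hessian is symmetric, the second term of (8) vanishes. Taking $a$ proportional to $[y,\nabla_h\Phi]$ shows that, for every fixed $m$,
$$[\nabla_h\Phi,y]\approx0.\tag{9}$$

Let $\Xi$ and $\Xi'$ be the diagonal parts of the gradient on $\mathfrak p_{m+1}$ that belong to the corner and to block $m+1$. Let $\kappa$ and $L$ be the lower-left parts of $k$ and of $\partial_k\nabla\Phi$, and put $T=\mathbb E_k\kappa^\dagger L$. Equation (8) says that $\operatorname{Re}\operatorname{Tr}a(y\Xi+T)\approx0$. By (P1), $y\Xi+T\in\mathfrak a_m$. Together with (9), this gives
$$T\approx-y\Xi\approx-\Xi y.\tag{10}$$

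Now apply (9) on $m+1$ blocks and differentiate in the direction $k$. The lower-left part of the result is
$$Ly+xJL\approx\kappa\Xi-\Xi'\kappa=:Q.$$
Since $J^2=1$, it follows that $L(y^2-x^2)\approx Qy-xJQ$. Multiply by $\kappa^\dagger$ and average. Using $\mathbb E_k\kappa^\dagger A\kappa=\mathcal S[A]$ and (P2), we get
$$T(y^2-x^2)\approx\Xi y-\mathcal S[\Xi']\,y+x\,\mathcal S[J\Xi'].\tag{11}$$

By exchangeability, $\operatorname{Tr}\Xi'A$ is, up to $O_*(N^{-1})$, the derivative of $\Phi$ when $A/N$ is added to every diagonal block. If $A$ is the Hermitization of a scalar, this addition translates $w$ by $O(N^{-1/2})$. Lemma 4(b), applied to the derivatives of $\varphi$, bounds the resulting derivative by $O_*(N^{-1/2})$. If $A=R$, the derivative is $\partial_\theta\Phi$. Hence (P2) gives
$$\mathcal S[J\Xi']\approx0,\qquad\mathcal S[\Xi']\approx\frac{\partial_\theta\Phi}{2d}R.$$

Combining (10) and (11), we obtain
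$$\Big(\Xi\,(y^2+1-x^2)-\frac{\partial_\theta\Phi}{2d}R\Big)y\approx0.$$
The polynomial $\det(y+tJ)$ is monic up to sign. So for small $c'>0$, there is a real $t$ with $|t|\le N^{-c'}$ and $\|(y+tJ)^{-1}\|=O(N^{2dmc'})$. We cancel the last factor at that point, and return to $y$ by the derivative bounds. ∎

Equation (7) has three consequences.

1. Integration along a segment gives $\Phi(h,\theta)\approx\Phi(0,\theta+\theta_h)$, with $\theta_h$ independent of $N$.
2. For any operator $\mathcal L$ of the kind in Lemma 5, differentiation gives $\mathcal L\Phi\approx\sum_{j=1}^4a_j\partial_\theta^j\Phi$. The $a_j$ are continuous in $(x,y)$ and independent of $N$.
3. If $y$ is block-diagonal and $k,k'$ have zero diagonal blocks, the expansion of $\partial_k\partial_{k'}\Phi$ contains only the term $j=1$. This is because $\operatorname{Tr}k'R(y^2+1-x^2)^{-1}=0$.

When $R=0$, all these derivatives are negligible. The following lemma disposes of the parameter $\theta$ in general. Say that bounded functions $\phi_N$ converge *weakly* to $\ell$ if $\int\rho\,\phi_N\to\ell\int\rho$ for every $\rho\in L^1(\mathbb R)$.

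**Lemma 7.** *Let $\phi_N(t,\theta)$ be uniformly bounded on $[0,1]\times\mathbb R$, with each derivative bounded by a power of $N$. Suppose that*
$$\partial_t\phi_N=b(t)\,\theta\,\partial_\theta\phi_N+\sum_{j=1}^4a_j(t)\,\partial_\theta^j\phi_N+o(1)$$
*uniformly for $|\theta|\le N^{\varepsilon/2}$, with continuous coefficients independent of $N$. If $\phi_N(0,\cdot)$ converges weakly to $\ell$, so does $\phi_N(1,\cdot)$.*

*Proof.* Take $\rho_1$ with Fourier transform $\tilde\rho_1\in C_c^\infty$, and solve the adjoint equation backward. In Fourier variables it is a first-order equation, with solution $\tilde\rho_t(\lambda)=\tilde\rho_1(c_t\lambda)e^{q_t(\lambda)}$. Here $c_t>0$, and $q_t$ is a polynomial vanishing at zero.

Thus $\rho_t$ is uniformly a Schwartz function, and its integral is constant. The region $|\theta|>N^{\varepsilon/2}$ is negligible, so $\partial_t\int\rho_t\phi_N=o(1)$. The functions $\rho_1$ are dense in $L^1$. ∎

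### C. Independence of the position

Let $H$ be Gaussian. At $x=0$, Proposition 3, Hurwitz's theorem and Lemma 4(d) give $\Phi(0,\theta)\to\ell$ for every $\theta$. We now move $x$.

Let $W'$ be $W$ without its first block row and column, and let $B$ be the first block column below the diagonal. Consider the bordered matrix
$$Y^\circ_w=\begin{pmatrix}0&B^\dagger\\B&W'+\theta R/N-\hat z\end{pmatrix}.$$
Define $G^\circ$ and $F^\circ$ from it as before, and put $\phi(x,\theta)=\mathbb EF^\circ$.

Let $h_x$ equal $xJ$ on the first block and zero elsewhere. For $h=h_x$, the matrices $Y_w$ and $Y_w^\circ$ differ only in the first diagonal block, by $O_*(N^{-1/2})$. By Lemma 4(a), $F^\circ$ and its derivatives in the entries agree with those of $F$ up to $O_*(N^{-1/2})$.

Consider the vector field
$$\dot B=W'JB,\qquad\dot W'=-(JBB^\dagger+BB^\dagger J).$$
By (P1), it preserves the symmetry class. It also preserves $\operatorname{Tr}W'^2+2\operatorname{Tr}B^\dagger B$, and hence the Gaussian weight.

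Write the weight as $\exp(-N\operatorname{Tr}W^2/2v)$. The component $\dot W'$ does not depend on $W'$, and $\dot B$ is linear in $B$. The divergence is therefore
$$\frac{2N}{v}\,\mathbb E_B\operatorname{Re}\operatorname{Tr}B^\dagger W'JB=\frac2v\operatorname{Tr}W'J.$$
Integration by parts along the vector field gives $\mathbb E\dot F^\circ=-(2/v)\,\mathbb E[F^\circ\operatorname{Tr}W'J]$. Integration by parts in the direction $J$ gives $\mathbb E[F^\circ\operatorname{Tr}W'J]=-(v/N)\,\partial_x\phi$. We obtain the exact identity
$$\partial_x\phi=\frac N2\,\mathbb E\dot F^\circ.\tag{12}$$

To evaluate it, put $a=\begin{pmatrix}0&B^\dagger J\\-JB&0\end{pmatrix}$. Direct multiplication gives
$$\dot Y^\circ_w=[a,Y_w^\circ]+\begin{pmatrix}-2B^\dagger JB&B'^\dagger\\B'&0\end{pmatrix},\qquad B'=\hat zJB-\frac\theta NRJB.$$
The commutator does not change $\det(Y^\circ_w-i\eta)$. Three terms remain.

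*The term $\hat zJB$.* Since $\hat zJB=BJ\hat z$, this variation equals $eY_w^\circ+Y_w^\circ e^\dagger$, where $e$ is $\hat zJ$ on the first block and zero elsewhere. The derivative of the log-determinant along it is
$$2\operatorname{Re}z\,\big(2d-\eta\operatorname{Im}\operatorname{Tr}G^\circ_{11}\big).$$
The first part is harmonic in $w$ and drops out of $L_\varphi$. By Lemma 4(c), the second part contributes $o(1)$ to (12).

*The term $B^\dagger JB=\sum_bB_b^\dagger JB_b$.* Each summand is a Gaussian quadratic form with mean $\mathcal S[J]/N=0$. Two integrations by parts turn the expected derivative along it into $N^{-2}$ times a fixed third-order derivative in blocks $1$ and $b$. By exchangeability, the contribution to (12) is $\mathcal L_3\Phi(h_x,\theta)+O_*(N^{-1/2})$, for a fixed third-order operator $\mathcal L_3$ on $\mathfrak p_2$.

*The term $\theta RJB/N$.* One integration by parts gives the contribution $\theta\mathcal L_2\Phi(h_x,\theta)+O_*(N^{-1/2})$. Here $\mathcal L_2$ is a fixed second-order operator involving only off-diagonal blocks.

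By consequences 2 and 3 of Lemma 6, $\phi$ satisfies the equation of Lemma 7, with $x$ as the time variable. Hence $\phi(x,\cdot)$ converges weakly to $\ell$. By consequence 1, so does $\Phi(0,\cdot)$ for the Gaussian ensemble, at every $x\in(-1,1)$.

### D. Independence of the entry distribution

Interpolate from the Gaussian ensemble to the given Wigner ensemble. Lemma 5 and consequence 2 give the equation of Lemma 7 with $b=0$. So $\Phi(0,\cdot)$ converges weakly to $\ell$ for the Wigner ensemble.

By Lemma 5 again, replacing the diagonal blocks by Gaussian blocks of the same covariance changes $\Phi$ by $O_*(N^{-1/2})$. After this replacement, adding $\theta R/N$ shifts $N$ independent nondegenerate Gaussians by $O(\theta N^{-1/2})$ standard deviations each. Their joint law changes by $O(|\theta|)$ in total variation. Therefore
$$|\Phi(0,\theta)-\Phi(0,0)|\le C|\theta|+o(1)$$
uniformly for $|\theta|\le1$. Averaging over an arbitrarily short interval of $\theta$ gives $\Phi(0,0)\to\ell$.

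All smooth compactly supported linear statistics thus converge in distribution, which proves (2). ∎

## VI. Conclusion

For Wigner ensembles in the ten classes that fix the real axis, the local statistics at a real point inside the spectrum are those of the zeros of (1). This extends the universality proposed in [4] to the symmetric line. It also establishes, as convergence of point processes, the universality observed numerically in [5].

The convergence is in distribution. Convergence of correlation functions, or of the normalized spacing histogram, would require a uniform integrability estimate that we have not proved. We also do not prove that the ten limits are pairwise distinct. Unbalanced metrics, the spectral edge and the other 28 classes are not treated.

## Appendix A. Symmetry classes and their algebraic properties

Let $\mathcal K$ denote complex conjugation, and let $\tau$ be the unitary matrix in the second column of Table I. The constraints of conjugation, transposition and pseudo-Hermiticity say that $\hat X$ commutes with $\tau\mathcal K$, $J\tau\mathcal K$ and $J\Sigma$, respectively. Let $\mathfrak a_N$ consist of the matrices $\operatorname{diag}(a_1,a_2)$ that commute with the same operators. Then (P1) is immediate.

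Explicitly, $a_1$ is an arbitrary real or quaternion matrix if there is a conjugation constraint, and an arbitrary complex matrix otherwise. The matrix $a_2$ is:

- an arbitrary matrix of the same kind in classes A, AI and AII;
- $\tau a_1^*\tau^{-1}$ in classes AI† and AII†;
- $\Sigma a_1\Sigma$ in the pseudo-Hermitian classes.

In these three cases, the normal form in (P3) is the singular value decomposition, the Takagi or Youla decomposition, and the spectral decomposition of $\Sigma H$. For the last statement of (P3), we need a unitary pair with $a_1^\dagger a_2=-1$. Take $(1,-1)$ in the first case and $(i,-i)$ in the second. In the third, take $a_1=\sigma^x$, except that $a_1=1\otimes\sigma^x$ in CII† and $a_1=i\sigma^x$ in CI†.

Write $\langle\cdot\rangle=d^{-1}\operatorname{Tr}$, and set $\Sigma=0$ in the first five classes. We have $N\mathbb EH_{12}AH_{12}^\dagger=\langle A\rangle$ and $N\mathbb EH_{12}AH_{21}=\langle A\Sigma\rangle\Sigma$. Hence
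$$\mathcal S\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}=\begin{pmatrix}\langle A_{22}\rangle&\langle A_{21}\Sigma\rangle\Sigma\\\langle A_{12}\Sigma\rangle\Sigma&\langle A_{11}\rangle\end{pmatrix}.$$
For $X\in\mathcal V_N$, the number $\operatorname{Tr}X\Sigma$ is real. It vanishes in DIII† and CI†, where $\Sigma$ anticommutes with $\tau\mathcal K$. Also, $\operatorname{Tr}X$ is real in the last seven classes. With $\operatorname{Tr}\Sigma=0$, this gives (P2).

The first statement of (P4) follows from the invariance of the polar decomposition. The second follows from $\mathbb Ea_1^\dagger Xa_2=(dN)^{-1}(\operatorname{Tr}X\Sigma)\Sigma$.

## Appendix B. Proof of Lemmas 4 and 5

In B.1–B.4, $\eta$ is a variable with $\eta\ge\eta_0:=N^{-1+2\varepsilon}$, and $z$ lies in a compact subset of the unit disc. Put $G=(W-\hat z-i\eta)^{-1}$ and $g=N^{-1}\sum_aG_{aa}$.

Let $u>0$ solve $u=\eta+\mu$, where $\mu=u/(|z|^2+u^2)$, and put $M=-(\hat z+iu)^{-1}$. Then $\mathcal S[M]=i\mu$ and $u^2>1-|z|^2$. Moreover, $\mu$ is comparable to $(1+\eta)^{-1}$, and its first two derivatives in $z$ are $O((1+\eta)^{-3})$. We first prove that, with overwhelming probability,
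$$\|g-M\|\le\frac{N^\varepsilon}{N\eta}.\tag{B1}$$

### 1. Gaussian matrices

We follow the method of [14]. Independence of the pairs gives
$$\|\mathbb EWAW-\mathcal S[N^{-1}\textstyle\sum_aA_{aa}]\|_2\le C\|A\|_2/N\tag{B2}$$
for deterministic $A$. Let $W_t$ be a Brownian motion with $W_1=W$. Define
$$G_t=(W_t-\Lambda_t)^{-1},\qquad d\Lambda_t=-\mathcal S[g_t]\,dt,\qquad\Lambda_0=\hat z+iu.$$
Then $g_0=M$. Put $\bar\Lambda_t=\Lambda_0-it\mu$, and stop when $\|g_t-M\|=1$ or $\|\Lambda_t-\bar\Lambda_t\|=\eta/2$.

Before stopping, $\operatorname{Im}\Lambda_t\ge c\eta_t$, where $\eta_t=\eta+1-t$. Hence $\|G_t\|\le C/\eta_t$. The identity $\operatorname{Im}G_t=G_t(\operatorname{Im}\Lambda_t)G_t^\dagger$ gives $\|G_t\|_2^2\le CN/\eta_t$.

In Itô's formula for $g_t$, the motion of $\Lambda_t$ cancels the main term of (B2). The remaining drift is $O(N^{-1}\eta_t^{-2})$, and the quadratic variation grows at the rate $O(N^{-2}\eta_t^{-3})$. The exponential martingale inequality, on dyadic ranges of $\eta_t$, gives
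$$\|g_t-M\|\le\frac{N^{\gamma}}{N\eta_t}$$
up to the stopping time, with overwhelming probability for every $\gamma>0$.

Integration gives $\|\Lambda_t-\bar\Lambda_t\|\le N^{2\gamma-1}$, so for small $\gamma$ the process is not stopped. Replacing $\Lambda_1$ by $\bar\Lambda_1=\hat z+i\eta$ changes $g_1$ by at most $CN^{2\gamma}/(N\eta)$. Thus (B1) holds for Gaussian matrices, with any positive exponent in place of $\varepsilon$.

### 2. From the average to the entries

Let $I$ contain boundedly many blocks, and let $G'$ be the resolvent with these blocks removed. Changing or removing their rows alters $g$ by at most $C/(N\eta)$, because the difference of the resolvents has bounded rank.

Suppose that the block average $g'$ of $G'$ is within a small constant of $M$. Let $B$ be the part of $W$ joining $I$ to the other blocks. Moment bounds for quadratic forms in independent vectors give, with overwhelming probability,
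$$\|B^\dagger G'B-\mathcal S[g']\|\le N^{\varepsilon/2}\|G'\|_2/N=o(1).$$
Thus $\eta+\operatorname{Im}B^\dagger G'B\ge c$. The Schur complement formula yields
$$\|G_{II}\|\le C,\tag{B3}$$
simultaneously for all Hermitian values of the corner.

### 3. Replacing the entries

Let $\psi(H)$ be invariant under conjugation by block permutations and block signs. Suppose that, for $|I|\le4$, its derivatives of orders $1,\dots,9$ in $H_{II}$, maximized over $H_{II}$, have expectation at most $K$. Suppose also that this remains true when any chosen off-diagonal pairs in two rows of $I$ are negated. We claim that, along the interpolation of Lemma 5,
$$\partial_t\mathbb E\psi=\mathbb E\mathcal L\psi+O(KN^{-1/2}).\tag{B4}$$

The left side is the sum, over all pairs and diagonal blocks, of the effect of switching one law. Expand in the switched variable around zero. For pairs, orders one and two cancel. The fourth-order terms for pairs and the second-order terms for diagonal blocks define $\mathcal L$. The higher orders contribute $O(KN^{-1/2})$.

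It remains to show that $T=\mathbb E\partial_{ab}^3\psi$, evaluated with the pair $(a,b)$ set to zero, is $O(K/N)$. Negating all off-diagonal pairs in row $a$ changes the sign of $T$, and so does negating those in row $b$. With the evident notation,
$$4T=T_{++}-T_{-+}-T_{+-}+T_{--}.$$
Negate one pair at a time in each of the two rows. This writes $4T$ as a sum of at most $N^2$ double differences. Negation preserves the first two moments, so each double difference is $O(KN^{-3})$. This proves (B4).

### 4. Wigner matrices

We transfer (B1) in the manner of [15]. Let $Q=N\eta(g-M)$. Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. Put
$$\psi=\Big[N^\varepsilon\chi\big(N^{-\varepsilon}(1+\|Q\|_2^2)\big)\Big]^p.$$
The derivatives of $\psi$ in $Q$ are bounded by $C\psi$. Changing boundedly many rows changes $Q$ by $O(1)$, and hence changes $\psi$ by a bounded factor.

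Wherever a derivative of $\psi$ is nonzero, $\|g-M\|=o(1)$, so (B3) applies. Together with $GG^\dagger=\eta^{-1}\operatorname{Im}G$, it bounds the derivatives of $Q$ in $H_{II}$ by constants. We may therefore take $K=C\,\mathbb E\psi$ in (B4), which gives $|\partial_t\mathbb E\psi|\le C\,\mathbb E\psi$.

By B.1 and Gronwall's inequality, $\mathbb E\psi\le C_pN^\varepsilon$ for every $p$. Markov's inequality proves (B1).

### 5. Lemma 4(a), Lemma 4(b) and Lemma 5

The perturbations $h$ and $\theta R/N$, and changes in boundedly many rows, alter $g$ by $O(N^\varepsilon/(N\eta))$. So (B1) persists up to a constant. So does (B3), after enlarging $I$ to include the affected rows.

Below $\eta_0$, the inequality $\|\partial_\eta G_{II}\|\le\|G_{II}\|/\eta$ gives $\|G_{II}\|\le C\eta_0/\eta$. This is Lemma 4(a). Lemma 5 is (B4) with $\psi=F$.

For Lemma 4(b), write
$$\log|\det(Y_w-i\eta)|=\log|\det(Y_w-iN^2)|-\int_\eta^{N^2}\operatorname{Im}\operatorname{Tr}(Y_w-i\eta')^{-1}\,d\eta'.$$
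The first term is a constant plus $O(1)$. The range $\eta'\le\eta_0$ contributes $O(N^{2\varepsilon}\log N)$. On the remaining range, (B1) and a grid argument replace the integrand by $2dN\mu$, at a total cost $O(N^\varepsilon\log N)$. The Laplacian in $w$ of the resulting integral is bounded. This proves (b).

### 6. Lemma 4(c)

Return to $\eta=N^{-1-\delta}$. First make block row and column $a$ Gaussian, and condition on the rest. Write $Y_w=\hat Y$.

The determinant $q=\det Y$ is a polynomial of degree at most $2d$ in standard Gaussian variables. It is not identically zero, except for finitely many $z$, and these are covered by continuity. The Hermite expansion gives $\mathbb E|\nabla q|^2\le2d\,\mathbb E|q|^2$. The Carbery–Wright inequality [21] gives $\mathbb P(|q|^2\le r\,\mathbb E|q|^2)\le Cr^{1/4d}$ for $r>0$. Consequently,
$$\mathbb P\big(|\nabla q|^2>r|q|^2\big)\le Cr^{-c}.$$

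The space $\mathcal V_N+i\mathcal V_N$ is defined by at most a transposition constraint, so it contains $Y^{-1}$. Since $\partial_Vq/q=\operatorname{Tr}Y^{-1}V$, the squared norms of block row and column $a$ of $Y^{-1}$ are at most $CN|\nabla q|^2/|q|^2$. Hence
$$\operatorname{Im}\operatorname{Tr}G_{aa}\le CN\eta\,|\nabla q|^2/|q|^2,\qquad\mathbb P(\operatorname{Im}\operatorname{Tr}G_{aa}>1)\le CN^{-c\delta}.$$

Restore the original laws in row $a$ one at a time, using a smooth cutoff of this event. By (a), this costs $O_*(N^{-1/2})$ and raises the threshold to $2$. Since $N\eta\|G_{aa}\|\le CN^{2\delta^2}$ with overwhelming probability, (c) follows for small $\delta$.

### 7. Lemma 4(d)

Let $\mathcal D(w)=\log|\det(Y_w-i\eta)|-\log|\det Y_w|\ge0$. Whenever $\eta\operatorname{Im}\operatorname{Tr}G\le1/2$, we have $\mathcal D\le\eta\operatorname{Im}\operatorname{Tr}G$. By (c), with probability tending to one, $\mathcal D\le N^{-c\delta}$ on a fixed disc, outside a set of area $N^{-c\delta}$.

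The function $\log|\det(Y_w-i\eta)|$ is subharmonic, since the Cauchy–Binet formula writes its exponential as a sum of squared moduli of polynomials. By (b), its Laplacian has mass $O(N^{3\varepsilon})$ on a larger disc. Adding the Green potential of that measure to $\mathcal D$ gives a nonnegative superharmonic function, whose infimum on the smaller disc is $O(N^{3\varepsilon})$.

In the plane, the weak Harnack inequality bounds the local $L^2$ norm of such a function by a constant times its infimum. Thus $\|\mathcal D\|_{L^2}=O(N^{3\varepsilon})$ on the smaller disc. Since $\varepsilon=\delta^2$, the Cauchy–Schwarz inequality gives $\|\mathcal D\|_{L^1}\to0$ in probability. This proves (d). ∎

## Appendix C. Proof of Corollary 2

The marked configuration is a continuous function of the unmarked one, so (i) follows from Theorem 1.

For (ii), it suffices to show that every real zero of $P$ has exactly the generic multiplicity. Indeed, the spectrum is invariant under conjugation, and every multiplicity is divisible by the generic one. Such a zero can therefore only be approached by a real eigenvalue.

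Fix a disc and condition on $D$. Let $\Gamma_t$ be the corner of $\Gamma$ with indices $|\sigma_j|\le t$. For $t'>t$, the Schur complement formula gives
$$\det(1-wD_{t'}\Gamma)=\det D_t\;Q_{t'}(w)\,\det\big(C_{t'}(w)-w\Gamma_t\big),$$
where $D_t$ is restricted to the corner and $Q_{t'}=\det(1-w(D_{t'}-D_t)\Gamma)$. Neither $Q_{t'}$ nor $C_{t'}$ depends on $\Gamma_t$.

Apply Sec. IV C to $X_{t'}-X_t$. It shows that $Q_{t'}$ converges as $t'\to\infty$. For large $t$, (6) with $L=0$ shows that the limit is within $1/2$ of $1$ on the disc, with probability as close to one as we wish. We work on this event.

The left side is a polynomial of fixed degree in the independent Gaussian matrix $\Gamma_t$. It converges in probability, so its coefficients do too. The terms of degree one below the top determine $C_{t'}(w)$ on the boundary circle. Thus $C_{t'}$ converges on the disc to an analytic function $C$ that does not depend on $\Gamma_t$. The matrix $C(w)$ obeys the constraints of the class for real $w$, and the zeros of $P$ in the disc are those of $\det(C(w)-w\Gamma_t)$.

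For real $w\neq0$, the map $(w,\Gamma_t)\mapsto C(w)/w-\Gamma_t$ is a submersion. By Sard's theorem, for almost every $\Gamma_t$ the resulting curve is transverse to all the manifolds of fixed rank. It therefore meets only the singular ones of codimension one.

The codimension at corank $r$ is the dimension of the space of $r\times r$ matrices of the same symmetry type. It equals one only for $r=1$ in AI, AIII and BDI†, and for $r=2$ in CII† and DIII†. At a transverse crossing, the determinant vanishes to order exactly $r$, which is the generic multiplicity. ∎

## References

1. F. J. Dyson, J. Math. Phys. **3**, 1199 (1962).
2. J. Ginibre, J. Math. Phys. **6**, 440 (1965).
3. K. Kawabata, K. Shiozaki, M. Ueda, and M. Sato, Phys. Rev. X **9**, 041015 (2019).
4. R. Hamazaki, K. Kawabata, N. Kura, and M. Ueda, Phys. Rev. Research **2**, 023286 (2020).
5. Z. Xiao, K. Kawabata, X. Luo, T. Ohtsuki, and R. Shindou, Phys. Rev. Research **4**, 043196 (2022).
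6. A. Borodin and C. D. Sinclair, Commun. Math. Phys. **291**, 177 (2009).
7. T. Tao and V. Vu, Ann. Probab. **43**, 782 (2015).
8. A. Maltsev and M. Osman, *Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries*, Probab. Theory Relat. Fields (2024).
9. M. Osman, arXiv:2402.04071.
10. S. Dubova and K. Yang, arXiv:2402.10197.
11. Z. Xiao, Z. Chen, and S. Ryu, arXiv:2609.00164.
12. P. Bourgade and J. Huang, arXiv:2607.07617.
13. G. Vianna, arXiv:2608.27641.
14. P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab. **24** (2019).
15. A. Knowles and J. Yin, Probab. Theory Relat. Fields **169**, 257 (2017).
16. P. Bourgade, L. Erdős, H.-T. Yau, and J. Yin, Commun. Pure Appl. Math. **69**, 1815 (2016).
17. B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).
18. J. Najnudel and B. Virág, *Uniform point variance bounds in classical beta ensembles*, Random Matrices Theory Appl. **10** (2021).
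19. P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Ch. 3.
20. J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009).
21. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
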